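# Sharp Bounds on Instance-Contribution Error from Bag-Level Risk in Multiple Instance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Evidence-context models for multiple instance learning (MIL) write a bag logit as a sum of instance contributions. The EC-MIL theorem bounds the error of these contributions by the excess cross-entropy risk, for conditionally i.i.d. instances and bounded logits. It requires the unknown error to have companion sensitivity $\kappa<(n-1)/n$, where $n$ is the bag size. We strengthen this theorem in two ways. First, we extend it to the exact threshold $\kappa<1$ and determine its optimal constant. Second, we remove the sensitivity assumption when the model and the target both use instance-local softmax weights. This result needs bounded evidence, nonconstant target evidence, target weights bounded above and below, and sufficiently large bags. The model's positive weights are arbitrary. The contribution error is then at most $(1+o(1))\,G(\rho)^2$ times the squared logit error, where $G(\rho)=(\rho+\sqrt{\rho^2+4})/2$ and $\rho$ is $\sqrt n$ times the ratio of the target's baseline evidence to its spread. This factor is asymptotically optimal whenever instances carry an independent nuisance feature. It can grow linearly with $n$, and centering both decompositions reduces it to $1+o(1)$.

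## 1 Introduction

A MIL classifier is trained on bag labels, but it is often inspected one instance at a time. EC-MIL (Anonymous, 2027) supports this use by multiplying local evidence by a normalized context weight. The products, called Weighted Evidence (WE), sum to the logit. Training constrains only this sum, so an accurate classifier could have large contribution errors that cancel.

The main theorem of EC-MIL excludes such cancellation by assuming that an instance's error changes very little when a companion is replaced. This condition concerns the unknown error, which is the quantity to be bounded. It can also fail for the simplest architecture: we give softmax models, arbitrarily close to their target, that violate it by a factor of order $n^2$.

We therefore ask how far the condition can be relaxed, and when the architecture makes it unnecessary. For softmax pooling, the normalizing denominator couples pairs of instances, and this coupling reveals the weights. The signal is weak, and its exact strength determines how well WE can be recovered. Our contributions, all for conditionally i.i.d. instances and bounded logits, are the following:

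- For arbitrary backbones, we prove the EC-MIL bound under a weaker assumption, with the optimal constant and threshold for every $n\ge2$ (Theorem 1).
- For instance-local softmax pooling with a regular target and large bags (Assumption D and condition (7)), we prove a bound with no assumption on the error. Given a nuisance feature, its constant is asymptotically optimal for each target (Theorem 2).
- In the latter setting, centering removes the dependence on bag size, and for binary labels the exponential dependence on the logit bound can be made linear (Corollaries 1 and 2). Counterexamples show that locality of the weights and a bag-size condition cannot be dropped (Proposition 1).

## 2 Related Work

### 2.1 Intrinsic Attribution in MIL

ABMIL pools instances with a softmax of local scores (Ilse et al., 2018), whereas TransMIL lets instances interact before pooling (Shao et al., 2021). Additive MIL (Javed et al., 2022), MILLET (Early et al., 2024) and EC-MIL expose additive contributions. Chraki et al. (2026) note that the derivative of a pooled logit in an attention score involves evidence minus its bag average. Our centering is related to that quantity, and we prove a recovery guarantee for it. The closest earlier result is the EC-MIL theorem, restated in Section 3.2.

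### 2.2 From Bag Risk to Instance Error

Jang & Kwon (2024) study which MIL architectures are learnable at the instance level. For label proportions, Busa-Fekete et al. (2025) use a bag loss whose expectation equals the instance square loss. There, the pooling weights are known. Levien (2026) analyzes the learning of linear query and value directions from Gaussian instances under hard selection. We allow unknown measurable weight and evidence functions and general instance distributions.

### 2.3 Identifiability of Attention

Attention weights need not be determined by the output on a single sequence (Brunner et al., 2020). Konda (2026) proves generic identifiability of parametric attention networks from their input-output functions. Nguyen et al. (2026) derive parameter estimation rates, and Zucker et al. (2026) use a coercivity condition to recover interaction kernels in attention-style models. We are not aware of an earlier sharp constant for recovering softmax contributions from pooled outputs.

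Our proofs use several known devices: the Hoeffding (1948) decomposition, the Efron–Stein (1981) inequality, and self-concordance of the logistic loss (Bach, 2010). We also write a normalizing denominator as a Laplace integral, as is standard for self-normalized sums and normalized random measures (Albrecher & Teugels, 2007; James et al., 2009).

## 3 Evidence-Context Decompositions

### 3.1 Problem Formulation

Let $B=(X_1,\dots,X_n)$ be a bag with $n\ge2$. The model has contributions $c_i(B)$ and logit $z=\sum_ic_i$. The true logit is $z^*=\sum_ic_i^*$. For binary labels these are scalar log-odds. For $K$ classes they are vectors in the sum-zero subspace of $\mathbb R^K$, and $|\cdot|$ is the Euclidean norm. Define

$$\delta_i=c_i-c_i^*,\qquad \Delta=z-z^*,\qquad \mathcal D=\mathbb E\sum_i|\delta_i|^2,\qquad \mathcal S=\mathbb E|\Delta|^2,$$

and let $\mathcal E$ be the excess population cross-entropy risk.

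We assume $|z|,|z^*|\le M$ throughout. With $\sigma$ the sigmoid, put $\mu_M=\sigma'(M)$ for binary labels and $\mu_M=e^{-\sqrt2M}/K$ for $K$ classes. Appendix A.2 verifies that

$$\tfrac12\mu_M\,\mathcal S\le\mathcal E\le\tfrac14\mathcal S. \tag{1}$$

### 3.2 The Existing Guarantee

We keep the assumption labels of EC-MIL. Its Assumption A only motivates the product form and is not needed here.

**Assumption B (sampling).** Given an environment $T$, the instances are i.i.d. The contributions are permutation equivariant, and their errors are square integrable.

Write $u=\mathbb E[\delta_1\mid X_1,T]$, and let $\delta_1^{(j)}$ be the error after $X_j$ is resampled.

**Assumption C (companion sensitivity).** For every $j\ne1$,

$$\tfrac12\,\mathbb E\big[|\delta_1-\delta_1^{(j)}|^2\,\big|\,X_1,T\big]\le\frac{\kappa}{(n-1)^2}|u|^2 .$$

For binary labels and $\kappa<(n-1)/n$, the EC-MIL theorem (Anonymous, 2027, Eq. (14)) states that

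$$\mathcal D\le\frac{1+\kappa/(n-1)}{\big(1-\sqrt{n\kappa/(n-1)}\big)^2}\cdot\frac{2\mathcal E}{\mu_M}. \tag{2}$$

## 4 Theoretical Analysis

### 4.1 The Optimal Constant under Bounded Sensitivity

Only the average effect of a companion can cancel the local error $u$. We therefore separate this effect, $v=\mathbb E[\delta_1\mid X_2,T]-\mathbb E[\delta_1\mid T]$, from the total residual.

**Assumption C′ (average companion effect).**

$$(n-1)^2\,\mathbb E|v|^2\le\kappa\,\mathbb E|u|^2,\qquad \mathbb E|\delta_1-u|^2\le\nu\,\mathbb E|u|^2 .$$

**Theorem 1.** *Under Assumptions B and C′ with $\kappa<1$,*

$$\mathcal D\le\frac{1+\nu}{(1-\sqrt\kappa)^2}\,\mathcal S\le\frac{1+\nu}{(1-\sqrt\kappa)^2}\cdot\frac{2\mathcal E}{\mu_M}. \tag{3}$$

*Assumption C implies C′ with $\nu=\kappa/(n-1)$. For binary labels under B and C, neither resulting bound on $\mathcal D$ can be improved for any $n\ge2$ and $\kappa<1$. At $\kappa=1$, one can have $\mathcal D>0=\mathcal E$.*

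This is strictly stronger than (2) for every $\kappa>0$, and it doubles the admissible range at $n=2$. It also allows a residual as large as the local error, whereas (2) needs the squared residual to be $n$ times smaller.

### 4.2 Removing the Sensitivity Assumption for Softmax Pooling

Assumption C can fail badly. Let the target average uniform evidence signs $s_i^*$, and let $\xi_i$ be independent uniform signs. Give the model unnormalized weights $1+h\xi_i$ and evidence $s_i^*/(1+h\xi_i)$. Then

$$\delta_1=-hs_1^*n^{-2}\sum_j\xi_j+O(h^2).$$

As $h\to0$, the smallest admissible $\kappa$ tends to $(n-1)^2$.

We now replace C by a structural condition. Fix one environment with instance law $P$. A subscript $i$ on a function denotes evaluation at $X_i$.

**Assumption D (local softmax pooling).** The instances are i.i.d. from $P$, and

$$c_i=\alpha_is_i,\quad \alpha_i=\frac{w_i}{\sum_jw_j},\qquad c_i^*=\alpha_i^*s_i^*,\quad\alpha_i^*=\frac{w_i^*}{\sum_jw_j^*}, \tag{4}$$

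for measurable functions with $|s|,|s^*|\le M$ and $w>0$. The target weight is normalized by $\mathbb Ew^*=1$ and satisfies $\Lambda^{-1}\le w^*\le\Lambda$. The target evidence $s^*$ is not almost surely constant.

This is the form of EC-MIL with an ABMIL backbone. The model weight $w$ need not be bounded, integrable, or close to $w^*$. Define the target's baseline, spread, and scaled baseline by

$$\bar s=\mathbb E[w^*s^*],\qquad \tau^2=\mathbb E|w^*(s^*-\bar s)|^2,\qquad \rho=\frac{\sqrt n\,|\bar s|}{\tau}, \tag{5}$$

and set

$$G(\rho)=\frac{\rho+\sqrt{\rho^2+4}}2,\qquad\text{so that}\qquad 1+\rho^2\le G(\rho)^2\le2+\rho^2. \tag{6}$$

The bag-size condition is

$$\varepsilon:=\theta\log n\le\varepsilon_0,\qquad\text{where }\ \theta=\frac{\Lambda M}{\tau\sqrt n}. \tag{7}$$

Here and below, $\varepsilon_0$, $c$ and $C$ are positive universal constants. For a fixed target, $\varepsilon\to0$ as $n\to\infty$.

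**Theorem 2.** *Under Assumption D and (7), every model satisfies*

$$\mathcal D\le(1+C\varepsilon)\,G(\rho)^2\,\mathcal S\le(1+C\varepsilon)\,G(\rho)^2\,\frac{2\mathcal E}{\mu_M}, \tag{8}$$

$$\mathbb E\sum_i(\alpha_i-\alpha_i^*)^2\le(1+C\varepsilon)\,\frac n{\tau^2}\,\mathcal S. \tag{9}$$

*Conversely, suppose also that $\sup|s^*|<M$ and that some feature $\xi(X)$ is a uniform sign independent of $(w^*(X),s^*(X))$. Then, over models satisfying D with $\mathcal S>0$,*

$$\sup\ \mathcal D/\mathcal S\ge(1-C\varepsilon)\,G(\rho)^2. \tag{10}$$

The constants depend only on the target and $n$. With several environments, the upper bounds apply conditionally on $T$ and can be averaged using the largest constants. By (1), the risk form of (8) is optimal up to a factor depending only on $M$ and $K$.

The proof has three steps.

1. After the denominators are cleared, the logit error is a quadratic statistic. Its first-order part measures the error in centered weighted evidence, and its second-order part measures the weight error. WE mixes these two errors through the shear $(x,y)\mapsto(x+\rho y,y)$, whose operator norm is $G(\rho)$.
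2. A Laplace integral restores the denominators while keeping the instances independent.
3. A localization inequality absorbs the atypical bags, leaving no additive error.

### 4.3 Centering and Curvature

The growth in (8) comes entirely from the baseline. Define centered contributions

$$\hat c_i=\alpha_i(s_i-\mathbb Ez),\qquad \hat c_i^*=\alpha_i^*(s_i^*-\mathbb Ez^*).$$

Then $z=\mathbb Ez+\sum_i\hat c_i$, so predictions are unchanged. The bias $\mathbb Ez$ can be estimated from unlabeled bags of the same environment.

**Corollary 1.** *Under Assumption D and (7),*

$$\mathbb E\sum_i|\hat c_i-\hat c_i^*|^2\le(1+C\varepsilon)\,\mathbb E|\Delta-\mathbb E\Delta|^2\le(1+C\varepsilon)\,\frac{2\mathcal E}{\mu_M}.$$

The factor $1/\mu_M$ exceeds $e^M$. For binary labels, the curvature at the baseline can be used instead.

**Corollary 2.** *For binary labels, assume D, (7), and $\Lambda M\log n\le\sqrt n$. Then*

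$$\mathcal D\le\frac{22\,(1+M)}{\sigma'(\bar s)}\,G(\rho)^2\,\mathcal E .$$

### 4.4 Limits of the Guarantee

**Proposition 1.**

*(a) For every $n\ge3$, there is a target as in Assumption D and a model with the same evidence and equivariant, context-dependent weights such that $\mathcal E=0$ and $\mathcal D\ge(n-2)/(16n^2)$. In this example, $\mathbb E\sum_i|c_i^*|^2=1/n$.*

*(b) For every $n\ge2$, there are pairs satisfying Assumption D, with $\theta$ arbitrarily large, for which $\mathcal D>0$ and $\mathcal D\ge c\,\theta^2G(\rho)^2\mathcal S$.*

Part (a) shows that general contextual backbones need an additional assumption. Part (b) shows that the dependence of (7) on $\theta$ is necessary up to the logarithm.

**Implications for attribution.** For a regular local softmax target and large bags, bag-level risk controls WE without any hypothesis on the error. With a fixed nonzero baseline, the worst-case squared error of WE is nevertheless of order $n$ times the squared logit error. Centered WE recovers the centered target without this loss. Appendix A contains all proofs.

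## 5 Conclusion and Limitations

We determined the optimal form of the EC-MIL bound under its own assumptions. For local softmax pooling, we replaced the sensitivity assumption by conditions on the target and identified the asymptotically optimal amplification factor. Theorem 2 requires a well-specified softmax target and large bags, and we have not optimized $\varepsilon_0$ or $C$. It does not cover TransMIL-type weights, to which only Theorem 1 applies. All results concern population risk and conditionally independent instances.

## Appendix A: Proofs

### A.1 Notation

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | $L^2$ norm |
| $\Sigma_f$ | $\sum_if(X_i)$ |
| $W,\ W^*,\ \Pi$ | $\Sigma_w,\ \Sigma_{w^*},\ WW^*$ |
| $a,\ b,\ \omega$ | $w^*s^*,\ w^*(s^*-\bar s),\ w^*-1$ |
| $\mathcal A(B)$ | $\sum_i(\alpha_i-\alpha_i^*)^2$ |
| $J(B)$ | $\sum_i\lvert\delta_i\rvert^2+M^2\mathcal A(B)$ |

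The constant $C$ may change between lines. The functions $b$ and $\omega$ have mean zero, and $\|b\|=\tau$.

Since $\tau^2\le\Lambda\,\mathbb E[w^*|s^*-\bar s|^2]\le\Lambda M^2$, we have

$$1\le\Lambda\le n\theta^2,\qquad \|\omega\|\le\|w^*\|\le\sqrt\Lambda\le\theta\sqrt n,\qquad |\omega|\le n\theta^2,\qquad |a|\le\theta\tau\sqrt n,\qquad |b|\le2\theta\tau\sqrt n. \tag{A1}$$

In particular $\varepsilon\ge(\log n)/\sqrt n$, so a small $\varepsilon_0$ forces $n$ to be large. Under (7) we may therefore use

$$\theta\le\varepsilon,\qquad \Lambda\le n,\qquad \rho\le\sqrt nM/\tau\le n,\qquad G(\rho)\le2n.$$

The function $G$ is increasing and 1-Lipschitz, with $G\ge\max(1,\rho)$ and $G-G^{-1}=\rho$. It is the operator norm of $(x,y)\mapsto(x+\rho y,y)$.

We use two standard inequalities (Boucheron et al., 2013).

- **Efron–Stein.** For a square-integrable function $F$ of independent variables, $\mathbb E|F-\mathbb EF|^2\le\frac12\sum_j\mathbb E|F-F^{(j)}|^2$, where $F^{(j)}$ resamples variable $j$.
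- **Bernstein.** A sum of independent centered real variables, each bounded by $L$ in absolute value and with total variance $V$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2V+2Lt/3))$.

### A.2 Curvature and Proof of Theorem 1

By Taylor's formula, the excess loss on a bag is $\int_0^1(1-t)H_t\,dt$, where $H_t$ is the second derivative of the loss along $\Delta$ at $z^*+t\Delta$.

For binary labels, $H_t=\sigma'(z^*+t\Delta)\Delta^2$. For $K$ classes, $H_t=\min_\lambda\sum_kp_k(\Delta_k-\lambda)^2$, where the softmax probabilities satisfy $p_k\ge e^{-\sqrt2M}/K$. The coordinates of $\Delta$ sum to zero and have range at most $\sqrt2|\Delta|$. In both cases $\mu_M|\Delta|^2\le H_t\le|\Delta|^2/2$, which proves (1).

**Upper bound.** Condition on $T$, put $m=\mathbb E[\delta_1\mid T]$, and view $u$ and $v$ as functions of one instance. Equivariance gives

$$\mathbb E[\Delta\mid X_i,T]-nm=\big(u-m+(n-1)v\big)(X_i).$$

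These $n$ terms and the constant $nm$ are orthogonal projections of $\Delta$ onto mutually orthogonal subspaces. Hence

$$\mathbb E[|\Delta|^2\mid T]\ge n^2|m|^2+n\,\mathbb E\big[|u-m+(n-1)v|^2\mid T\big]\ge n\,\mathbb E\big[|u+(n-1)v|^2\mid T\big],$$

with $u$ and $v$ both evaluated at $X_1$. Averaging over $T$ and applying the triangle inequality gives $\mathcal S\ge n(1-\sqrt\kappa)^2\|u\|^2$. Also,

$$\mathcal D=n\big(\|u\|^2+\|\delta_1-u\|^2\big)\le n(1+\nu)\|u\|^2.$$

Together with (1), this proves (3).

**C implies C′.** Let $X_2'$ be the resampled companion. Then $\mathbb E[\delta_1-\delta_1^{(2)}\mid X_2,X_2',T]=v(X_2)-v(X_2')$. Jensen's inequality gives

$$\|v\|^2\le\tfrac12\|\delta_1-\delta_1^{(2)}\|^2\le\frac{\kappa\|u\|^2}{(n-1)^2}.$$

Efron–Stein, conditionally on $(X_1,T)$, gives $\|\delta_1-u\|^2\le\kappa\|u\|^2/(n-1)$.

**Optimality.** Let the instances be uniform signs $\xi_i$, and let $0\le\kappa\le1$. Take the model with uniform weights and constant evidence $M-nh$, for small $h>0$. Define the target through

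$$\delta_i=h\Big(\xi_i-\frac{\sqrt\kappa}{n-1}\sum_{j\ne i}\xi_j\Big).$$

Then $u=h\xi_1$, and C holds with equality. Moreover,

$$\mathcal D=nh^2\Big(1+\frac\kappa{n-1}\Big),\qquad \Delta=h(1-\sqrt\kappa)\sum_i\xi_i.$$

For $\kappa<1$, the first bound in (3) is an equality. Both logits lie in $[M-2nh,M]$, so $\mathcal E/\mathcal S\to\mu_M/2$ as $h\to0$. For $\kappa=1$, we have $\Delta=0$ and $\mathcal D>0$. ∎

### A.3 The Inequality without Denominators

**Lemma A1.** *Assume D, with the lower bound on $w^*$ relaxed to $w^*>0$. Suppose $w\in L^2$ and $\theta\le1/10$. Then*

$$\mathbb E\Big[\Pi^2\sum_i|\delta_i|^2\Big]\le(1+C\theta)\,G(\rho)^2\,\|\Pi\Delta\|^2,\qquad \mathbb E[\Pi^2\mathcal A]\le(1+C\theta)\,\frac n{\tau^2}\,\|\Pi\Delta\|^2 .$$

*Proof.* Both inequalities are homogeneous in $w$, so assume $\mathbb Ew=1$. Put

$$d=w-w^*,\qquad f=w(s-\bar s)-b,\qquad \bar f=\mathbb Ef,\qquad g=f-\bar f,$$

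$$x_0=n^2|\bar f|,\qquad x=n^{3/2}\|g\|,\qquad y=n\tau\|d\|.$$

The functions $d$ and $g$ have mean zero.

**Step 1: the logit error.** Since $z-\bar s=(\Sigma_f+\Sigma_b)/W$ and $z^*-\bar s=\Sigma_b/W^*$,

$$N:=\Pi\Delta=\Sigma_fW^*-\Sigma_b\Sigma_d .$$

With $p=g\omega-bd$, this is the sum of three orthogonal terms:

$$N_0=n^2\bar f+n\,\mathbb Ep,\qquad N_1=\Sigma_{ng+n\bar f\omega+p-\mathbb Ep},\qquad N_2=\sum_{i\ne j}(g_i\omega_j-b_id_j).$$

For a centered vector function $\phi$ and a centered scalar function $\psi$, expanding the square gives

$$\Big\|\sum_{i\ne j}\phi_i\psi_j\Big\|^2=n(n-1)\big(\|\phi\|^2\|\psi\|^2+|\mathbb E\phi\psi|^2\big).$$

By (A1), we have $n|\mathbb Ep|\le\theta x+y$, $\sqrt n\|p\|\le\theta^2x+2\theta y$, and $1/n\le\theta^2$. Therefore

$$|N_0|\ge x_0-\theta x-y,\qquad \|N_1\|\ge(1-\theta^2)x-2\theta y-\theta x_0,\qquad \|N_2\|\ge(1-\theta^2)y-2\theta x .$$

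Let $R=\sqrt{x^2+y^2}$. The first inequality gives $x_0\le\|N\|+2R$. The other two, with the triangle inequality in $\mathbb R^2$, give $\|N\|\ge(1-2\theta-\theta^2)R-\theta x_0$. Thus

$$(1+\theta)\|N\|\ge(1-4\theta-\theta^2)R.$$

It follows that $R\le(1+C\theta)\|N\|$ and $x_0\le C\|N\|$. Since $x':=n^{3/2}\|f\|\le x+\theta x_0$, we obtain

$$\sqrt{x'^2+y^2}\le(1+C\theta)\|N\|. \tag{A2}$$

**Step 2: the contribution error.** Let $k=ws-a=f+\bar sd$ and $\Sigma_d'=\sum_{j\ge2}d_j$. Then $n^{3/2}\|k\|\le x'+\rho y$, and

$$\Pi\delta_1=k_1W^*-a_1\Sigma_d=(nk_1-b_1\Sigma_d')+k_1\Sigma_\omega-\bar sw_1^*\Sigma_d'-a_1d_1 .$$

The two terms in parentheses are orthogonal. By (A1), $\mathbb E[\Sigma_\omega^2\mid X_1]\le n^2\theta^4+n^2\theta^2\le4n^2\theta^2$. Bounding the four summands in order,

$$\sqrt n\,\|\Pi\delta_1\|\le\sqrt{(x'+\rho y)^2+y^2}+2\theta(x'+\rho y)+\theta\rho y+\theta y\le(1+4\theta)\,G(\rho)\sqrt{x'^2+y^2}.$$

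Similarly, $\Pi(\alpha_1-\alpha_1^*)=nd_1+d_1\Sigma_\omega-w_1^*\Sigma_d'-w_1^*d_1$, so

$$\sqrt n\,\|\Pi(\alpha_1-\alpha_1^*)\|\le(1+4\theta)\,n^{3/2}\|d\|=(1+4\theta)\frac{\sqrt n}{\tau}\,y .$$

Symmetry over instances and (A2) complete the proof. ∎

### A.4 Localization of the Error

The next lemma shows that the error cannot concentrate on an event that remains unlikely when any two instances are fixed.

**Lemma A2.** *Assume D and $\Lambda\le n$. If $\psi(B)\ge0$ satisfies $\mathbb E[\psi\mid X_i,X_j]\le\lambda$ for all $i\ne j$, then $\mathbb E[\psi J]\le Cn^8\lambda\,\mathbb EJ$.*

*Proof.* Let $\ell=\log(w/w^*)$ and

$$q_{ij}=M^2\min\big(1,|\ell_i-\ell_j|^2\big)+|s_i-s_i^*|^2 .$$

We claim that, pointwise,

$$J\le C\sum_{i\ne j}q_{ij},\qquad q_{12}\le18n^6J. \tag{A3}$$

Both parts use the identities

$$\delta_i=\alpha_i^*(s_i-s_i^*)+(\alpha_i-\alpha_i^*)s_i,\qquad \frac{\alpha_i}{\alpha_i^*}=\frac{e^{\ell_i}}{\sum_j\alpha_j^*e^{\ell_j}}.$$

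For the first part, put $\zeta=\max_j\min(1,|\ell_j-\ell_1|)$. If $\zeta<1$, every ratio $\alpha_i/\alpha_i^*$ lies in $[e^{-2\zeta},e^{2\zeta}]$, so $\sum_i|\alpha_i-\alpha_i^*|\le e^{2\zeta}-1\le7\zeta$. The final bound is trivial when $\zeta=1$. Hence

$$J\le2\sum_i|s_i-s_i^*|^2+3M^2\mathcal A\le2\sum_i|s_i-s_i^*|^2+147M^2\zeta^2\le C\sum_{i\ne j}q_{ij}.$$

For the second part, $\alpha_i^*\ge1/(n\Lambda^2)\ge n^{-3}$. The first identity gives $|s_1-s_1^*|^2\le2n^6J$. Next, put

$$\beta=\max_{i=1,2}|\alpha_i/\alpha_i^*-1|\le n^3\sqrt J/M.$$

If $\beta\le1/2$, the second identity gives $|\ell_1-\ell_2|\le4\beta$. Otherwise $1\le2\beta$. In both cases $M^2\min(1,|\ell_1-\ell_2|^2)\le16n^6J$, which proves (A3).

Since $q_{ij}$ depends only on $(X_i,X_j)$, we conclude that $\mathbb E[\psi J]\le Cn^2\lambda\,\mathbb Eq_{12}\le Cn^8\lambda\,\mathbb EJ$. ∎

### A.5 Upper Bounds in Theorem 2

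**Step 1: tilting the instance law.** Set $\gamma=48(\log n)/n$. By (A1),

$$\gamma\le\gamma\Lambda\le\gamma n\theta^2\le48\varepsilon^2.$$

Because $w$ and $w^*$ are positive and finite, continuity gives $t_0,t_0'>0$ with $\mathbb Ee^{-t_0w}=\mathbb Ee^{-t_0'w^*}=1-\gamma$.

For $0<t\le t_0$ and $0<t'\le t_0'$, let

$$\varphi=e^{-tw-t'w^*},\qquad dQ=\varphi\,dP/\mathbb E\varphi .$$

Then $\mathbb E(1-\varphi)\le2\gamma$ and $w\in L^2(Q)$. Put $Z=\mathbb E[\varphi w^*]\in[1-2\gamma\Lambda,1]$. The normalized target weight under $Q$ is $w^*\,\mathbb E\varphi/Z$, which is at most $2\Lambda$.

Mark the quantities (5) computed under $Q$ by a subscript. Using $\mathbb Eb=0$ and (A1),

$$|\bar s_Q-\bar s|=\frac{|\mathbb E[(1-\varphi)b]|}{Z}\le C\gamma\theta\tau\sqrt n\le\frac{C\varepsilon\tau}{\sqrt n}.$$

Also $\|\sqrt\varphi\,b\|^2\ge\tau^2-8\gamma n\theta^2\tau^2$. With norms taken under $P$, this gives

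$$\tau_Q=\frac{\sqrt{\mathbb E\varphi}}Z\,\big\|\sqrt\varphi\,w^*(s^*-\bar s_Q)\big\|\ge\sqrt{1-2\gamma}\,\Big(\|\sqrt\varphi\,b\|-\sqrt\Lambda\,|\bar s_Q-\bar s|\Big)\ge(1-C\varepsilon)\tau .$$

Consequently $\theta_Q\le C\theta$ and $\rho_Q\le\rho+C\varepsilon(1+\rho)$. The properties of $G$ give $G(\rho_Q)\le(1+C\varepsilon)G(\rho)$.

Lemma A1 therefore applies under $Q$, and its inequalities are unaffected by rescaling $w^*$. Multiplying them by $(\mathbb E\varphi)^n$ yields

$$\mathbb E\Big[e^{-tW-t'W^*}\Pi^2\sum_i|\delta_i|^2\Big]\le(1+C\varepsilon)\,G(\rho)^2\,\mathbb E\big[e^{-tW-t'W^*}\Pi^2|\Delta|^2\big], \tag{A4}$$

and the analogous inequality for $\mathcal A$ with constant $(1+C\varepsilon)n/\tau^2$.

**Step 2: restoring the denominators.** Let $\pi(x)=(1+x)e^{-x}$. Then

$$\chi:=\Pi^2\int_0^{t_0}\!\!\int_0^{t_0'}tt'e^{-tW-t'W^*}dt'\,dt=\big(1-\pi(t_0W)\big)\big(1-\pi(t_0'W^*)\big)\in[0,1].$$

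Integrating (A4) and its analogue against $tt'\,dt'\,dt$ gives, by Tonelli's theorem,

$$\mathbb E\Big[\chi\sum_i|\delta_i|^2\Big]\le(1+C\varepsilon)G(\rho)^2\mathcal S,\qquad \mathbb E[\chi\mathcal A]\le(1+C\varepsilon)\frac n{\tau^2}\mathcal S. \tag{A5}$$

**Step 3: absorbing the remaining bags.** We have $\pi(x)\le2e^{-x/2}$. Jensen's inequality gives $\mathbb Ee^{-t_0w/2}\le\sqrt{1-\gamma}$, and likewise for $t_0'w^*$. Hence, for $n\ge4$,

$$\mathbb E[1-\chi\mid X_i,X_j]\le4(1-\gamma)^{(n-2)/2}\le4n^{-12}.$$

Lemma A2 gives $\mathbb E[(1-\chi)J]\le Cn^{-4}\,\mathbb EJ$, while (A5) gives $\mathbb E[\chi J]\le Cn^2\mathcal S$. Since $J$ is bounded and $n$ is large, we can rearrange to obtain

$$\mathbb EJ\le Cn^2\mathcal S,\qquad \mathbb E[(1-\chi)J]\le Cn^{-2}\mathcal S. \tag{A6}$$

Adding the second bound to (A5), and using (1), proves (8). It also proves (9), because $M^{-2}\le\Lambda/\tau^2\le n/\tau^2$. ∎

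### A.6 Lower Bound in Theorem 2

Write $G=G(\rho)$, and choose a unit vector $\hat s$ with $\bar s=|\bar s|\hat s$. Define the constant vectors

$$k=\frac{G\tau}{\sqrt n}\,\hat s,\qquad \phi=k-\bar s=\frac{\tau}{G\sqrt n}\,\hat s .$$

Specify the model by $w=w^*+h\xi$ and $ws=a+hk\xi$. It satisfies Assumption D for small $h>0$. Direct substitution gives

$$\Pi\delta_i=h(k\xi_iW^*-a_i\Sigma_\xi),\qquad \Pi\Delta=h\,\Sigma_\xi(\phi W^*-\Sigma_b).$$

As $h\to0$, $\Pi\to(W^*)^2$ uniformly. Averaging over the signs, we find

$$\frac{\mathcal D}{\mathcal S}\to\frac{\mathbb E[(W^*)^{-4}U]}{\mathbb E[(W^*)^{-4}V]},\qquad U=\sum_i\big(|kW^*-a_i|^2+(n-1)|a_i|^2\big),\qquad V=n|\phi W^*-\Sigma_b|^2 .$$

Jensen's inequality and $|\bar s|\le|k|$ give $\|kW^*-a_1\|\ge|nk-\bar s|\ge(n-1)|k|$. Also $\|a\|\ge\tau-|\bar s|\,\|w^*\|\ge\tau(1-\theta G)$, so

$$\|a\|^2\ge\tau^2(1-2\theta G)\ge\tau^2\big(1-\theta(G^2+1)\big).$$

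For $V$, write $\phi W^*-\Sigma_b=(n\phi-\Sigma_b)+\phi\Sigma_\omega$. The first term has squared norm $n\tau^2(G^{-2}+1)$, and the second has norm at most $\theta\tau\sqrt n/G$. Thus

$$\mathbb EU\ge(1-C\theta)\,n^2\tau^2(G^2+1),\qquad \mathbb EV\le(1+\theta)^2n^2\tau^2(G^{-2}+1). \tag{A7}$$

By Bernstein's inequality and (A1),

$$\mathbb P(|W^*-n|>\varepsilon n)\le2e^{-\varepsilon^2n/(3\Lambda)}\le2e^{-(\log n)^2/3}.$$

On every bag, $U,V\le n^C\tau^2$ and $(n/W^*)^4\le n^4$. For large $n$, the exceptional event therefore contributes at most $\varepsilon\tau^2$ to each of $\mathbb EU$ and $\mathbb E[(n/W^*)^4V]$. Outside this event, $(n/W^*)^4=1+O(\varepsilon)$. By (A7), the limiting ratio is at least

$$(1-C\varepsilon)\frac{G^2+1}{G^{-2}+1}=(1-C\varepsilon)G^2 .\qquad∎$$

### A.7 Proofs of the Corollaries

**Corollary 1.** Use the identity

$$z^*-\bar s=\Sigma_b/n-(z^*-\bar s)\Sigma_\omega/n .$$

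Since $|z^*-\bar s|\le2M$ and $\|\Sigma_\omega/n\|\le\sqrt{\Lambda/n}$, it gives $\|z^*-\bar s\|\le3M\sqrt{\Lambda/n}$. Taking expectations in the same identity and applying Cauchy–Schwarz,

$$|\mathbb Ez^*-\bar s|\le3M\Lambda/n=3\theta\tau/\sqrt n.$$

Now apply the first inequality in (8) to the evidence functions $s-\mathbb Ez$ and $s^*-\mathbb Ez^*$, halving $\varepsilon_0$ if necessary. Their bound is $2M$, the spread $\tau$ is unchanged, and the scaled baseline is at most $3\theta$. Their logit error is $\Delta-\mathbb E\Delta$. Since $G(3\theta)\le1+3\theta$, the claim follows, with (1) giving its second inequality. ∎

**Corollary 2.** The event $F=\{|z^*-\bar s|>1\}$ implies $|\Sigma_b|>n/2$ or $W^*<n/2$. Fix any two instances. For large $n$, either alternative forces the centered sum of $b$ or of $\omega$ over the other instances to exceed $n/4$ in absolute value.

We have $|b|\le2\Lambda M\le2\sqrt n/\log n$ and $n/\Lambda\ge(\log n)^2$. Bernstein's inequality therefore gives

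$$\mathbb P(F\mid X_i,X_j)\le4e^{-c(\log n)^2}\le n^{-12}.$$

By Lemma A2, (A6), and $\Delta^2\le nJ$, we obtain $\mathbb E[1_F\Delta^2]\le C\mathcal S/n\le\mathcal S/2$.

Because $|(\log\sigma')'|\le1$ and $|\Delta|\le2M$, the excess loss on a bag is at least

$$\sigma'(z^*)\Delta^2\int_0^1(1-t)e^{-2Mt}dt\ge\frac{\sigma'(z^*)\Delta^2}{2+2M}.$$

Outside $F$, $\sigma'(z^*)\ge\sigma'(\bar s)/e$. Hence $\mathcal S\le4e(1+M)\mathcal E/\sigma'(\bar s)$. Combine this with $\mathcal D\le2G(\rho)^2\mathcal S$ and $8e<22$. ∎

### A.8 Proof of Proposition 1

**(a)** Let each instance consist of two independent uniform signs $(s^*,\xi)$, and take $w^*=1$ and $s=s^*$. Let $\bar\xi_i$ be the average of $\xi_j$ over the instances with $s_j^*=s_i^*$. Set

$$\alpha_i=\frac1n\Big(1+\frac{\xi_i-\bar\xi_i}4\Big).$$

These weights are positive and equivariant. They preserve the total weight of each evidence group, so they sum to one and $z=z^*$. A nonempty group of size $m$ has $\mathbb E\sum(\xi_i-\bar\xi_i)^2=m-1$. There are at most two groups, so $\mathcal D\ge(n-2)/(16n^2)$.

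**(b)** Let each instance consist of a Bernoulli($p$) variable $I$, with $p\le1/(2n)$, and an independent uniform variable $Y\in[0,1]$. Take $w^*=1$, $s^*=1+I$ and $M=2$. Then

$$\tau^2=p(1-p),\qquad \theta^2=\frac4{np(1-p)},\qquad G(\rho)^2\le\frac{Cn}p.$$

The model has $s=1+I/n$. Its weight is $H^2$ when $I=1$ and $H^Y$ when $I=0$.

Let $H\to\infty$ and write $m=\sum_iI_i$. Then $\Delta\to-(m-1)_+/n$ almost surely. By bounded convergence,

$$\lim\mathcal S\le\mathbb E[m(m-1)]/n^2\le p^2.$$

The event $m=0$ has probability at least $1/2$. On this event, all weight moves to one instance, so $\sum_i\delta_i^2\to1-1/n\ge1/2$. Thus $\liminf\mathcal D\ge1/4$.

For large $H$, it follows that $\mathcal D/(G(\rho)^2\mathcal S)\ge c/(np)$, which is at least a constant multiple of $\theta^2$. Letting $p\to0$ makes $\theta$ arbitrarily large. ∎
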